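# Counting Negative Factors: Limits of the Sign Correction in Block-Poisson Subsampling MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact subsampling MCMC with the block-Poisson estimator runs a chain on the absolute value of a likelihood estimate and reweights the draws by its sign. We determine how much of the resulting variance penalty can be removed by reprocessing the same draws. At stationarity, the number of negative factors in the estimate is conditionally Poisson with a mean $\nu(\theta)$, and the sign keeps only its parity. Suppose that $\nu$ stays within a known, fixed distance $R$ of a known level $\mu\ge R+1$. For $N$ independent draws and a bounded function of the parameters, the minimax mean squared error from the signs has order $\min(1,e^{4\mu}/N)$. From the counts it has order
$$\min_{J\ge0}\Big\{\Big(\frac{R^{J+1}}{(J+1)!}\Big)^2+\frac1N\sum_{j=0}^J\frac{(4\mu)^j}{j!}\Big\}.$$
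A fixed accuracy thus needs a number of draws that is polynomial in $\mu$, where signs need exponentially many. We also find the exact limiting error between consecutive powers of $\mu$. The restriction on the variation of $\nu$ cannot be dropped. In logistic regression with a bounded, well-conditioned design, a normal prior, second-order Taylor control variates and a constant soft bound, the stationary distribution can miss the posterior almost entirely. For an intercept-only model the threshold is an event rate of about $0.102$.

**Keywords:** Data subsampling, Minimax lower bound, Poisson estimator, Pseudo-marginal MCMC, Sign problem.

## 1. Introduction

Pseudo-marginal Metropolis–Hastings (PMMH) replaces an expensive likelihood by an unbiased estimate (Andrieu and Roberts, 2009). Subsampling gives unbiased estimates of the log-likelihood, but these cannot in general be turned into nonnegative unbiased estimates of the likelihood (Jacob and Thiery, 2015). Quiroz et al. (2021) therefore allow their block-Poisson estimator to be negative. Their signed block PMMH algorithm targets its absolute value and applies the sign correction of Lyne et al. (2015). The variance of the result is inflated by the inverse square of the mean sign, which is one of the three factors in their measure of computational time.

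This article asks whether that factor is a property of the draws or only of the way they are averaged. The product form of the estimator makes the question tractable. Under the stationary distribution, the number $K$ of negative factors is Poisson with a mean $\nu(\theta)$, and the correct importance weight is $e^{-2\nu(\theta)}$. The sign correction estimates this weight by $(-1)^K$. That is the textbook example of an unbiased estimator which is unique and nearly useless (see Hardy, 2003).

We make three contributions. The first two assume that $\nu$ lies in a known interval of fixed length around a level $\mu$, which may be large. They need no smoothness and hold in every dimension.

First, we replace $(-1)^K$ by a polynomial of degree $J$ in $K$, at no cost in likelihood evaluations. The penalty $e^{4\mu}$ becomes its Taylor polynomial of degree $J$, and the bias decreases factorially in $J$.

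Second, we prove that for independent draws this trade-off is optimal up to constants, at every run length $N$. When $\mu^J\ll N\ll\mu^{J+1}$ we obtain the exact limit of the minimax error. In a family of idealized models, corresponding lower bounds hold for the block chain itself, even if the values of all its factors are recorded.

Third, we show that variation in $\nu$ can cause damage that no reweighting repairs. This happens in logistic regression with parameter expanded control variates, the main example of Quiroz et al. (2021). Under the regularity conditions of Section 5, the mean sign tends to one if all fitted probabilities stay strictly inside $(p_c,1-p_c)$, where $p_c\approx0.102$. If they stay strictly outside, then for every constant soft bound the stationary estimate has, on average, a number of factors at least proportional to the size of the dataset.

Section 2 discusses related work. Section 3 derives the law of $K$ and defines the new weights. Section 4 gives the upper and lower bounds, Section 5 treats logistic regression, and Section 6 concludes. The proofs are in Section S1.

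## 2. Previous research

Sign reweighting comes from computational physics (Lin et al., 2000), where its exponential cost is well known (Troyer and Wiese, 2005). Yang et al. (2025) apply the signed block PMMH to doubly intractable models and control the sum of the signs in finite runs. Lu et al. (2026) propose a different signed weight, and distinguish the sign of a fresh estimate from the sign at stationarity. Both reweight by the sign itself. Closer in spirit to our weights are approximations in lattice field theory that replace a phase average by low-order cumulants (Ejiri, 2008). We know of no earlier minimax analysis of the sign correction.

Existing lower bounds address other questions. Johndrow et al. (2020) bound the product of relaxation time and data usage. Zhang et al. (2020) bound the batch size of a class of exact minibatch Metropolis–Hastings algorithms, and Chen et al. (2026) bound the number of stochastic queries needed for sampling. Conditionally Poisson subsamples are used, with nonnegative factors, by Zhang and De Sa (2019).

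Our tools come from functional estimation. The pairing of polynomial approximation with moment-matching priors follows Lepski et al. (1999) and Cai and Low (2011), and was developed for Poisson counts by Jiao et al. (2015) and Wu and Yang (2016). Orlitsky et al. (2016) damp a similar alternating weight in the unseen species problem. Polyanskiy and Wu (2019) show that minimax risks of linear functionals are governed by a $\chi^2$ modulus of continuity. Theorem 2 amounts to evaluating such a modulus, uniformly in $N$ and $\mu$, for the ratio that arises in signed MCMC. Section 5 uses an inequality of Kearns and Saul (1998).

## 3. The number of negative factors

### 3.1. The absolute measure

Let $\theta\in\Theta\subset\mathbb R^p$ have prior density $p_\Theta$ and posterior $\pi$. Write the log-likelihood as $\ell=\sum_{k=1}^n\ell_k=q+d$, where $q=\sum_kq_k$ is a sum of control variates, $d=\sum_kd_k$ and $d_k=\ell_k-q_k$. A random batch $v$ gives an unbiased estimate $\widehat d(\theta,v)$ of $d(\theta)$. In subsampling, $v$ consists of $m$ indices drawn uniformly with replacement, and $\widehat d=(n/m)\sum_{i=1}^m d_{v_i}$.

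For a soft lower bound $a$ and a positive integer $\lambda$, the block-Poisson estimator can be written as
$$
\widehat L(\theta,u)=e^{q(\theta)+a+\lambda}\prod_{h=1}^{M}\frac{\widehat d(\theta,v^{(h)})-a}{\lambda}.\tag{3.1}
$$
Here $u$ consists of $G$ independent blocks, each holding a $\mathrm{Pois}(\lambda/G)$ number of independent batches, and $M$ is the total number of batches. One iteration of the signed block PMMH proposes a new $\theta$ together with a fresh copy of one uniformly chosen block. Its Metropolis–Hastings step targets the absolute measure
$$\bar\pi(d\theta,du)\propto|\widehat L(\theta,u)|\,p_\Theta(\theta)\,d\theta\,p_U(du),$$
where $p_U$ is the law of $u$ just described. We assume that this measure has finite mass.

Let $K$ be the number of negative factors in (3.1), let $S=(-1)^K$, and define
$$\nu(\theta)=\mathrm E\big[(\widehat d(\theta,v)-a)_-\big],\qquad y_-=\max(-y,0).$$

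**Lemma 1.** *Under $\bar\pi$:*

*(i) given $\theta$, the counts $K$ and $M-K$ are independent Poisson variables with means $\nu(\theta)$ and $\mathrm E(\widehat d-a)_+$;*

*(ii) the law of $\theta$ is $r\,e^{2\nu(\theta)}\pi(d\theta)$, where $r=\mathrm E_{\bar\pi}S=\mathrm E_{\bar\pi}e^{-2\nu}$.*

For a measurable $\psi:\Theta\to[0,1]$, the posterior expectation is therefore
$$
\Psi=\mathrm E_\pi\psi=\frac{\mathrm E_{\bar\pi}[\psi e^{-2\nu}]}{\mathrm E_{\bar\pi}[e^{-2\nu}]}.\tag{3.2}
$$
The mean sign $r$ is the quantity written $2\tau-1$ in Theorem S1 of Quiroz et al. (2021). It differs in general from the mean sign of a fresh estimate, which is what their Lemma 3 provides.

### 3.2. Count weights

**Assumption 1.** *There are known constants $R>0$ and $\mu\ge R+1$ such that $|\nu(\theta)-\mu|\le R$ for all $\theta\in\Theta$.*

The tuning analysis of Quiroz et al. (2021) takes the noise distribution to be free of $\theta$, which makes $\nu$ constant. Assumption 1 relaxes this. Its inequality holds with $\mu=\nu(\theta_0)$ whenever $\sum_k|d_k(\theta)-d_k(\theta_0)|\le R$ on $\Theta$, however large the errors $d_k(\theta_0)$ are. Under the assumption, $r$ has order $e^{-2\mu}$, and omitting the correction can leave a bias of order one.

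**Definition 1.** Let $P$ be a polynomial and write $P(y-\mu)=\sum_ic_iy^i$. Its *count weight* is
$$W_P(K)=\sum_ic_i\,K(K-1)\cdots(K-i+1).$$
Given draws $(\theta_i,K_i)$, $i=1,\dots,N$, the estimator $\widehat\Psi_P$ is the point of $[0,1]$ nearest to
$$\frac{\sum_i\psi(\theta_i)W_P(K_i)}{\sum_iW_P(K_i)}.$$
It is set to zero if the denominator vanishes.

**Lemma 2.** *If $K\sim\mathrm{Pois}(\nu)$, then*
$$\mathrm EW_P(K)=P(\nu-\mu),\qquad \mathrm EW_P(K)^2=\sum_{j\ge0}P^{(j)}(\nu-\mu)^2\,\frac{\nu^j}{j!}.$$

The constant $e^{-2\mu}$ cancels in (3.2), so $P$ should approximate $e^{-2x}$ on $[-R,R]$. For example, $P(x)=1-2x+2x^2$ gives the weight $1-2(K-\mu)+2\{(K-\mu)^2-K\}$. We use the polynomial $P_J$ of degree at most $J$ that interpolates $e^{-2x}$ at the Chebyshev nodes $x_l=R\cos\{(2l+1)\pi/(2J+2)\}$, $l=0,\dots,J$.

## 4. The optimal sign correction

### 4.1. An error bound for the chain

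Define
$$b_J=\frac{R^{J+1}}{(J+1)!},\qquad e_J(y)=\sum_{j=0}^J\frac{y^j}{j!},\qquad U(N,\mu)=\min_{J\ge0}\Big\{b_J^2+\frac{e_J(4\mu)}N\Big\}.$$

**Theorem 1.** *Suppose that Assumption 1 holds and that each draw has law $\bar\pi$. Let $\mathrm{IF}$ be such that the average of $f$ over the $N$ draws has variance at most $\mathrm{IF}\cdot\mathrm V_{\bar\pi}(f)/N$, for $f=W_{P_J}$ and for $f=(\psi-\Psi)W_{P_J}$. Then*
$$\big\{\mathrm E(\widehat\Psi_{P_J}-\Psi)^2\big\}^{1/2}\le4e^{4R}\,b_J+2e^{10R}\Big\{\frac{\mathrm{IF}\cdot e_J(4\mu)}N\Big\}^{1/2}.$$

One may take the inefficiency factor $\mathrm{IF}$ to be $1$ for independent draws, and $2/\gamma$ for a stationary reversible chain with spectral gap $\gamma>0$. In either case, the minimizing $J$ gives an error that tends to zero as $N\to\infty$, so the method remains simulation consistent. We have not optimized the dependence on $R$.

### 4.2. Minimax rates

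To separate the sign problem from the mixing of the chain, let the draws be independent. Let $\mathcal R_K(N,\mu)$ be the minimax mean squared error for estimating (3.2) from $(\theta_i,K_i)_{i\le N}$. The worst case is over all laws of $\theta$ on $\mathbb R^p$, all measurable $\nu$ satisfying Assumption 1, and all $\psi$ with values in $[0,1]$. The estimator knows $\psi$, $\mu$ and $R$, and need not be a weighted average. Let $\mathcal R_S(N,\mu)$ be the same risk when only $(\theta_i,S_i)_{i\le N}$ is stored, as in the original algorithm.

**Theorem 2.** *There are constants $0<c<C$, depending only on $R$, such that for all $N\ge1$ and $\mu\ge R+1$:*

*(i) $c\,U(N,\mu)\le\mathcal R_K(N,\mu)\le C\,U(N,\mu)$;*

*(ii) $c\min(1,e^{4\mu}/N)\le\mathcal R_S(N,\mu)\le C\min(1,e^{4\mu}/N)$.*

By Part (ii), the usual correction is the best use of the signs, up to a constant. By Part (i), the loss occurs earlier, when $K$ is reduced modulo two.

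**Corollary 1.** *Fix $R$ and $s\in(0,1]$, and let $\mu\to\infty$ with $N=\lceil\exp(\mu^s)\rceil$. Then $\mathcal R_S$ stays bounded away from zero, while $\mathcal R_K=N^{-2s/(1+s)+o(1)}$.*

At $N\approx e^{\mu}$ the counts thus give nearly the ordinary Monte Carlo rate. The signs need the fourth power of this run length before they help.

### 4.3. Exact constants for polynomial run lengths

Let
$$\delta_J=\min_{\deg P\le J}\ \max_{|x|\le R}\big|1-e^{2x}P(x)\big|$$
be the best relative error in approximating $e^{-2x}$. Then $\delta_0=\tanh(2R)$ and $0<\delta_J\le2e^{4R}b_J$, the last inequality following from (S2) below.

**Theorem 3.** *Fix $R$ and $J\ge0$, and let $\mu\to\infty$.*

*(i) If $N/\mu^J\to\infty$, then $\limsup\mathcal R_K^{1/2}\le\delta_J/2$.*

*(ii) If $N/\mu^{J+1}\to0$, then $\liminf\mathcal R_K^{1/2}\ge\delta_J/2$.*

*(iii) If $N\to\infty$ and $Ne^{-4\mu}\to0$, then $\mathcal R_S^{1/2}\to\delta_0/2$. This limit is attained without using the signs.*

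Consequently, if $\delta_J<2\varepsilon<\delta_{J-1}$, the number of independent draws needed for root mean squared error $\varepsilon$ has exact order $\mu^J$ with counts. With signs it has exact order $e^{4\mu}$.

### 4.4. Recording all the factors

The sampler computes more than $K$, and its draws share blocks. In the worst case, neither fact lowers these powers of $\mu$. The models in the next result are idealized in that their batches come from an infinite population.

**Corollary 2.** *Let $\lambda\ge2\mu$, let $G$ divide $\lambda$, and put $\tilde\mu=\mu(1-\mu/\lambda)$. There are a function $\psi$ and a family of models satisfying Assumption 1, all with the same known prior, control variates and proposal, for which the stationary signed block PMMH chain has the following properties.*

*(i) Every estimator based on $\theta_1,\dots,\theta_N$ and the values of all factors of (3.1) at these iterations has worst-case mean squared error at least $c\,U(N,\tilde\mu)$, where $c>0$ depends only on $R$. The lower bound of Theorem 3(ii) also holds for these estimators.*

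*(ii) Theorem 1 holds with $\mathrm{IF}=2G$.*

## 5. Application to logistic regression

A high level of $\nu$ can thus be handled at polynomial cost. We now show what a large variation of $\nu$ does in a standard model.

Let $\ell_k(\theta)=y_kx_k^\top\theta-\log(1+e^{x_k^\top\theta})$, with $p$ fixed and a fixed nondegenerate normal prior. Let $q_k$ be the second-order Taylor expansion of $\ell_k$ at the maximum likelihood estimate $\theta^\star$. The soft bound $a$ may depend on the data but not on $\theta$, as in the tuning algorithm of Quiroz et al. (2021).

**Assumption 2.** *For a constant $B$ and all large $n$, the estimate $\theta^\star$ exists, $\|\theta^\star\|\le B$, $\max_k\|x_k\|\le B$, and the smallest eigenvalue of $n^{-1}\sum_kx_kx_k^\top$ is at least $1/B$.*

Write $\eta_k=x_k^\top\theta^\star$ for the fitted log-odds, and define
$$\phi(\eta)=\frac{\eta(\sinh\eta-2\eta)}{1+\cosh\eta}.$$
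Then $\phi(\eta)>0$ exactly when $|\eta|>\eta_c$, where $\eta_c\approx2.177$ is the positive root of $\sinh\eta=2\eta$. The corresponding probability is $p_c=1/(1+e^{\eta_c})\approx0.102$.

**Theorem 4.** *Suppose that Assumption 2 holds.*

*(i) If $\max_k|\eta_k|\le\eta_0$ for a fixed $\eta_0<\eta_c$, then $r=1-O(n^{-1/2})$ and $\mathrm E_{\bar\pi}M\le|a|+O(n^{-1/2})$, uniformly in $m,\lambda,G$ and $a\le0$.*

*(ii) If $n^{-1}\sum_k\phi(\eta_k)\ge\phi_0$ for a fixed $\phi_0>0$, there is $c>0$ such that the following hold for large $n$.*

- *(a) For all $m,\lambda,G$ and $a\in\mathbb R$, we have $\mathrm E_{\bar\pi}M\ge cn$.*
- *(b) If $|a|\le cn$, then $r\le e^{-cn}$, and there is a ball $A$ about $\theta^\star$ with $\pi(A)\to1$ and $\bar\pi(\theta\in A)\le e^{-cn}$.*
- *(c) Let $\lambda$, $G$ and $a$ be fixed, and start the chain at any $\theta$ with $u\sim p_U$. For some $c'>0$, its total variation distance from $\bar\pi$ tends to one, uniformly over the first $\exp(c'n\log n)$ iterations.*

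For an intercept-only model, Part (i) applies when the event rate converges to a point of $(p_c,1-p_c)$. Part (ii) applies when it converges to a point of $(0,p_c)\cup(1-p_c,1)$. The threshold is therefore sharp. Beyond it, the absolute measure gives exponentially more weight to the neighbourhood of $-\theta^\star$, where every fitted log-odds is reversed, than to the neighbourhood of $\theta^\star$.

In case (b), a stationary run of length $e^{cn/2}$ never enters $A$, with probability tending to one. Every weighted average of its draws then estimates $\pi(A)$ by zero. Part (c) reconciles this with the good empirical results reported for the method: runs of feasible length never reach the stationary distribution. The theorem does not say that such runs are inaccurate. It says that their accuracy cannot be explained by convergence to $\bar\pi$.

## 6. Conclusions

The sign problem of the block-Poisson sampler has two sources. The level of $\nu$ is exponentially costly when only signs are stored. If $\nu$ has bounded oscillation, storing the counts makes the cost of a fixed accuracy polynomial, and Theorems 2 and 3 show how much can be gained. Large variation of $\nu$ can move the stationary distribution away from the posterior, as it does in imbalanced logistic regression.

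The results of Section 4 concern what can be extracted from a given run. When $\nu$ is small there is little to gain, and rerunning with a lower value of $a$ may be cheaper than correcting a run with large $\nu$. The lower bounds do not cover methods that make new likelihood evaluations at chosen parameter values, or that use a known modulus of continuity for $\nu$. Theorem 4 does not cover soft bounds that depend on $\theta$.

## S1. Proofs

### S1.1. Proofs for Section 3

*Proof of Lemma 1.* Put $\nu^+=\mathrm E(\widehat d-a)_+=d-a+\nu$. Under $p_U$ we have $M\sim\mathrm{Pois}(\lambda)$, so for $s,t\in[0,1]$,
$$\mathrm E\big[|\widehat L|\,s^Kt^{M-K}\big]=e^{q+a}\sum_{j\ge0}\frac{(s\nu+t\nu^+)^j}{j!}=e^{\ell+2\nu}\,e^{(s-1)\nu}\,e^{(t-1)\nu^+}.$$
This gives Part (i) and $\mathrm E|\widehat L|=e^{\ell+2\nu}$. Hence the law of $\theta$ is $c\,e^{2\nu}\pi(d\theta)$ for some $c$. Integrating $e^{-2\nu}=\mathrm E_{\bar\pi}[S\mid\theta]$ against it gives $c=r$. ∎

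*Proof of Lemma 2.* The first identity follows from the Poisson factorial moments. Let $C_j(K)$ be the image of $(y-\nu)^j$ under the linear map $y^i\mapsto K(K-1)\cdots(K-i+1)$. Then $\sum_jC_j(K)z^j/j!=(1+z)^Ke^{-z\nu}$. The product of this function at $z$ and at $w$ has mean $e^{\nu zw}$, so the $C_j$ are orthogonal with $\mathrm EC_j^2=j!\,\nu^j$. Taylor expansion at $\nu$ gives $W_P=\sum_jP^{(j)}(\nu-\mu)C_j/j!$, and the second identity follows. ∎

### S1.2. Proof of Theorem 1

Let $\widehat\Psi$ be the clipped ratio of Definition 1 for any weights $W_i$. Fix $y\in[0,1]$ and $w>0$. Let $\bar A$ and $\bar W$ be the averages of $\{\psi(\theta_i)-y\}W_i$ and of $W_i$. Since $|\widehat\Psi-y|\le1$ and $|\bar W|\,|\widehat\Psi-y|\le|\bar A|$,
$$w\,|\widehat\Psi-y|\le|\bar A|+|\bar W-w|.\tag{S1}$$

On $[-R,R]$, the $i$th derivative of $e^{-2x}$ is bounded by $2^ie^{2R}$, and $|\prod_{l=0}^J(x-x_l)|\le2^{-J}R^{J+1}$. The interpolation remainder formula gives
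$$\max_{|x|\le R}|P_J(x)-e^{-2x}|\le2e^{2R}b_J.\tag{S2}$$
In Newton form, $P_J(x)=\sum_{i\le J}\alpha_i\prod_{l<i}(x-x_l)$, where the divided differences satisfy $|\alpha_i|\le2^ie^{2R}/i!$. On $[-R,R]$, the $j$th derivative of the $i$th product is bounded by $(2R)^{i-j}i!/(i-j)!$. Hence
$$|P_J^{(j)}(x)|\le2^je^{2R}\sum_{i\ge j}\frac{(4R)^{i-j}}{(i-j)!}=2^je^{6R}.$$
Lemma 2 and the inequality $e_J(y+z)\le e_J(y)e^z$ for $y,z\ge0$ now give $\mathrm E_{\bar\pi}W_{P_J}^2\le e^{16R}e_J(4\mu)$.

Apply (S1) with $y=\Psi$ and $w=\mathrm E_{\bar\pi}e^{-2(\nu-\mu)}\ge e^{-2R}$. By (3.2), Lemma 2 and (S2), the means of $\bar A$ and $\bar W-w$ are at most $2e^{2R}b_J$ in absolute value. Their variances are at most $\mathrm{IF}\,e^{16R}e_J(4\mu)/N$. The triangle inequality in $L^2$ completes the proof. ∎

### S1.3. A two-prior bound

Suppose that two laws of the data have Kullback–Leibler divergence at most $\kappa$, and that their targets differ by $\Delta$. At every data point, the two squared errors of an estimator sum to at least $\Delta^2/2$. The average of its two risks is therefore at least $(\Delta^2/4)(1-\mathrm{TV})$, where TV is the total variation distance. By the Pinsker and Bretagnolle–Huber inequalities (Tsybakov, 2009, Section 2.4), this is at least
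$$\frac{\Delta^2}{4}\max\Big\{1-\sqrt{\kappa/2},\ \tfrac12e^{-\kappa}\Big\}.\tag{S3}$$

**Lemma S1.** *Let $Q_0,Q_1$ be probability measures on $[-R,R]$, each with mass at least $\epsilon>0$ at zero. Put $A_i=\int e^{-2x}dQ_i$ and $m_j=\int x^j\,d(Q_1-Q_0)$. Then $\mathcal R_K(N,\mu)$ is at least (S3), with*
$$\Delta=\frac{|A_1-A_0|}{A_1+A_0},\qquad\kappa=\frac N\epsilon\sum_{j\ge1}\frac{m_j^2}{j!\,\mu^j}.$$

*Proof.* Let $\theta$ be uniform on the unit cube. Divide the cube into $2T$ cells of equal volume, and let $\psi$ be the indicator of the first $T$. Under prior $i\in\{0,1\}$, the function $\nu-\mu$ is constant on cells. Its values are independent, with law $Q_i$ on the first $T$ cells and law $Q_{1-i}$ on the rest. As $T\to\infty$, the target converges in probability to $A_i/(A_0+A_1)$, and the probability that two draws share a cell tends to zero.

Condition on $\theta_1,\dots,\theta_N$ lying in distinct cells. The counts are then independent mixtures of $\mathrm{Pois}(\mu+x)$, with $x\sim Q_0$ or $x\sim Q_1$. Let $\Lambda_x=(1+x/\mu)^Ke^{-x}$ be the likelihood ratio relative to $\mathrm{Pois}(\mu)$. Under $\mathrm{Pois}(\mu)$,
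$$\mathrm E[\Lambda_x\Lambda_y]=e^{xy/\mu}.\tag{S4}$$
Both mixtures have likelihood ratio at least $\epsilon$. Their $\chi^2$ divergence, in either order, is thus at most
$$\frac1\epsilon\,\mathrm E\Big\{\int\Lambda_x\,d(Q_1-Q_0)(x)\Big\}^2=\frac1\epsilon\sum_{j\ge1}\frac{m_j^2}{j!\,\mu^j}.$$
The Kullback–Leibler divergence is no larger, and it adds over the draws. Estimators may be taken to lie in $[0,1]$, so replacing the targets by their limits changes the Bayes risk by $o(1)$, uniformly over estimators. Apply (S3) and let $T\to\infty$. ∎

### S1.4. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2(i).* The upper bound is Theorem 1 with $\mathrm{IF}=1$. Beyond Lemma S1, the lower bound will use only that $\mu\ge(R+1)/2$.

Fix $J\ge1$. Put $\beta_j=(4\mu)^j/j!$ and $V=\sum_{j=1}^J\beta_j$, so that $V\ge\frac23e_J(4\mu)$. For $j\ge1$, let $\sigma_j$ be the image of the signed measure $\pi^{-1}\cos(j\omega)\,d\omega$ on $[0,\pi]$ under $x=-R\cos\omega$. It has total mass zero and total variation at most one. Expanding $\cos^i\omega$ gives
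$$\int x^i\,d\sigma_j=\Big(-\frac R2\Big)^i\binom il\quad\text{if }i=j+2l\text{ with }l\ge0,$$
and all other moments vanish. Every term in the power series for $\int e^{-2x}d\sigma_j$ is therefore nonnegative, and $\int e^{-2x}d\sigma_j\ge R^j/j!$.

Define
$$\sigma=t\sum_{j=1}^J\Big(\frac{4\mu}R\Big)^j\sigma_j,\qquad t=\min\Big\{\frac12\Big(\frac R{4\mu}\Big)^J,\ \frac1{\sqrt{NV}}\Big\}.$$
Since $4\mu/R\ge2$, the total variation of $\sigma$ is at most one. Its positive and negative parts have equal mass, at most $1/2$. Add mass at zero to each to obtain probability measures $Q_1$ and $Q_0$. Lemma S1 applies with $\epsilon=1/2$, and
$$2e^{2R}\Delta\ge A_1-A_0\ge tV\ge\min\big\{b_{J-1}/2,\ \sqrt{V/N}\big\}.$$

It remains to bound $\kappa$. The moment formula gives
$$\frac{|m_i|}{\sqrt{i!\,\mu^i}}=t\sqrt{\beta_i}\sum_{l\ge0:\ 1\le i-2l\le J}\binom il\Big(\frac R{4\mu}\Big)^{2l}.$$
Moreover,
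$$\beta_{j+2l}\binom{j+2l}l^2=\beta_j\frac{(4\mu)^{2l}}{l!^2}\prod_{h=1}^l\frac{j+l+h}{j+h}\le\beta_j\frac{(8\mu)^{2l}}{l!^2},$$
because the product is at most $\binom{2l}l\le4^l$. Minkowski's inequality, applied to the sum over $l$, yields
$$\Big(\sum_i\frac{m_i^2}{i!\,\mu^i}\Big)^{1/2}\le t\sqrt V\sum_{l\ge0}\frac1{l!}\Big(\frac{R^2}{2\mu}\Big)^l\le\frac{e^R}{\sqrt N}.$$
Hence $\kappa\le2e^{2R}$, and Lemma S1 gives
$$\mathcal R_K\ge c\min\{b_{J-1}^2,\ e_J(4\mu)/N\}\quad\text{for every }J\ge1.\tag{S5}$$

Choose the smallest $J\ge1$ with $b_J^2\le e_J(4\mu)/N$. Then $U\le2e_J(4\mu)/N$. Also $U\le b_{J-1}^2+e_{J-1}(4\mu)/N$. This is at most $2b_{J-1}^2$ if $J\ge2$, and at most $(1+R^{-2})b_0^2$ if $J=1$. So (S5) proves the lower bound. ∎

*Proof of Theorem 2(ii).* Apply (S1) with $W_i=S_i$, $y=\Psi$ and $w=r\ge e^{-2(\mu+R)}$. The risk is at most $\min\{1,4e^{4(\mu+R)}/N\}$.

For the lower bound, let $\theta$ be uniform on the unit cube and let $\psi$ indicate one half. For $0<t\le R$, compare the function $\nu$ equal to $\mu-t$ on that half and $\mu+t$ on the other with the function that swaps the two values. The targets differ by $\tanh(2t)$. Two sign distributions with means $\rho$ and $\rho'$ have $\chi^2$ divergence $(\rho-\rho')^2/(1-\rho'^2)$. Here the means are $e^{-2(\mu\pm t)}\le e^{-2}$, so we may take
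$$\kappa=CNe^{-4\mu}t^2.\tag{S6}$$
Use $t=\min(R,e^{2\mu}/\sqrt N)$ in (S3). ∎

*Proof of Corollary 1.* The claim about signs follows from Theorem 2(ii). Let $J=\lfloor\mu^s/\{(1+s)\log\mu\}\rfloor$. Then $\log J=(s+o(1))\log\mu$, and the last term of $e_J(4\mu)$ is the largest. Stirling's formula gives
$$b_J^2=N^{-2s/(1+s)+o(1)},\qquad e_J(4\mu)=N^{(1-s)/(1+s)+o(1)}.$$
Both terms in the definition of $U$ thus have the stated order at this $J$. A larger degree increases the second term. The sequence $(b_j)$ is unimodal, so for large $\mu$ a smaller degree cannot decrease the first term. Now apply Theorem 2(i). ∎

### S1.5. Proof of Theorem 3

*Part (i).* Write $\delta=\delta_J<1$, and let $P$ attain it. Then $P\ge(1-\delta)e^{-2R}$ on $[-R,R]$. Put
$$w=\mathrm E_{\bar\pi}P(\nu-\mu),\qquad y=\mathrm E_{\bar\pi}[\psi P(\nu-\mu)]/w.$$
By (S1) and Lemma 2, $\mathrm E(\widehat\Psi_P-y)^2=O(\mu^J/N)$, uniformly over the models.

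Since $e^{2x}P(x)\in[1-\delta,1+\delta]$, the odds $\Psi/(1-\Psi)$ and $y/(1-y)$ differ by a factor of at most $(1+\delta)/(1-\delta)$. With $z=2y-1$, this says that
$$\frac{z-\delta}{1-z\delta}\le2\Psi-1\le\frac{z+\delta}{1+z\delta},$$
which also holds when $y\in\{0,1\}$. The resulting interval for $\Psi$ has length $\delta(1-z^2)/(1-z^2\delta^2)\le\delta$. Its midpoint is a Lipschitz function of $y\in[0,1]$. Evaluating that function at $\widehat\Psi_P$ gives root mean squared error at most $\delta/2+O(\sqrt{\mu^J/N})$.

*Part (ii).* In $C[-R,R]$, the distance from the constant $1$ to the subspace $\{e^{2x}P:\deg P\le J\}$ is $\delta$. The Hahn–Banach and Riesz theorems give a signed measure $\xi$ of total variation one such that
$$\int d\xi=\delta,\qquad\int x^je^{2x}\,d\xi=0\quad(0\le j\le J).$$
Its positive and negative parts $\xi_\pm$ have masses $(1\pm\delta)/2$. The measures $e^{2x}\xi_+$ and $e^{2x}\xi_-$ have the same positive mass. Rescale both to mass $1-\epsilon$ and add mass $\epsilon$ at zero, obtaining $Q_1$ and $Q_0$.

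Then $m_j=0$ for $j\le J$, and $|m_j|\le2R^j$ for all $j$. In Lemma S1 we therefore have $\kappa=O(N\mu^{-J-1}/\epsilon)\to0$, so $\liminf\mathcal R_K\ge\Delta^2/4$. Finally, $\Delta\to\delta$ as $\epsilon\to0$.

*Part (iii).* The estimator of Part (i) with $J=0$ uses neither counts nor signs, and gives the upper bound. For the lower bound, take $t=R$ in (S6). Then $\kappa\to0$ and $\Delta=\tanh(2R)=\delta_0$. ∎

### S1.6. Proof of Corollary 2

Use the cells, the function $\psi$ and the step functions $\nu$ from Lemma S1, for all $T$. Take $q=0$, a uniform prior and a uniform independence proposal. Let a batch $v$ be a sequence of independent uniform variables on $[0,1]$. For $\theta$ in cell $j$, set
$$\widehat d(\theta,v)=a-\lambda\ \text{ if }v_j\le\nu(\theta)/\lambda,\qquad\widehat d(\theta,v)=a+\lambda\ \text{ otherwise}.$$
Since $0<\nu\le\lambda$, we have $\mathrm E(\widehat d-a)_-=\nu$ and $d=a+\lambda-2\nu$. Every factor is $\pm1$, so $|\widehat L|$ is constant and every proposal is accepted.

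Each iteration thus redraws $\theta$ and one of $G$ independent blocks. The kernel is self-adjoint, and the Hoeffding decomposition shows that its spectrum on centred functions lies in $[0,1-1/G]$. This proves Part (ii).

For Part (i), condition on the $\theta_i$ lying in distinct cells, on the choices of blocks and on all block sizes. The law of these variables does not depend on $\nu$. Different iterations use different coordinates of the batches and different cell values of $\nu$. Their factor values are therefore independent under either prior, and the Kullback–Leibler divergence adds over iterations.

Given $M$, the count $K$ is sufficient for the factor values of an iteration, and marginally $M\sim\mathrm{Pois}(\lambda)$. After averaging over the block sizes, each iteration thus contributes the divergence between two mixtures of laws of $(K,M-K)$. Given $x=\nu-\mu$, these counts are independent Poisson variables with means $\mu+x$ and $\lambda-\mu-x$. For this pair, the right side of (S4) becomes
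$$\exp\{xy/\mu+xy/(\lambda-\mu)\}=e^{xy/\tilde\mu}.$$
Lemma S1 therefore holds with $\tilde\mu$ in place of $\mu$. Since $\tilde\mu\ge\mu/2\ge(R+1)/2$, the proofs of the lower bounds in Theorems 2(i) and 3(ii) apply unchanged. ∎

### S1.7. Proof of Theorem 4

Constants below do not depend on $n$ or on the tuning parameters, except for $c'$. Let $\zeta(\eta)=\log(1+e^\eta)$, $h=\theta-\theta^\star$ and $t_k=x_k^\top h$. Put
$$D_k=\zeta(\eta_k+t_k)-\zeta(\eta_k)-\zeta'(\eta_k)t_k,\qquad H_k=\tfrac12\zeta''(\eta_k)t_k^2.$$
Both are nonnegative, and $d_k=H_k-D_k$. Write $D$ and $H$ for their sums over $k$. The score vanishes at $\theta^\star$, so $\ell(\theta)=\ell(\theta^\star)-D(\theta)$. By Lemma 1,
$$r=Z/\bar Z,\qquad Z=\int e^{-D}p_\Theta\,d\theta,\qquad\bar Z=\int e^{-D+2\nu}p_\Theta\,d\theta.$$

Subadditivity of the negative part gives, for every $m$,
$$\nu\le a_++\sum_k(d_k)_-.\tag{S7}$$
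In particular $\nu\le a_++D$. Since $D$ grows at most linearly and the prior is normal, $\bar Z<\infty$.

By Assumption 2, the Hessian of $D$ is at least $cn$ times the identity for $\|h\|\le1$. Convexity of $D$ and boundedness of $\zeta''$ and $\zeta'''$ then give
$$cn\min(\|h\|^2,\|h\|)\le D\le Cn\|h\|^2,\qquad\sum_k|d_k|\le Cn\|h\|^3,\qquad cn^{-p/2}\le Z\le1.\tag{S8}$$

*Part (i).* The Kearns–Saul inequality (see Berend and Kontorovich, 2013, for a proof) states that for $\rho\in(0,1)$ and all real $t$,
$$\log\{\rho e^{(1-\rho)t}+(1-\rho)e^{-\rho t}\}\le\frac{(1-2\rho)\,t^2}{4\log\{(1-\rho)/\rho\}},$$
where the right side is read as $t^2/8$ at $\rho=1/2$. With $\rho=\zeta'(\eta_k)$ it becomes $D_k\le(\sinh\eta_k/\eta_k)H_k$.

Let $s_0=\sinh\eta_0/\eta_0\in[1,2)$. Then $(d_k)_-\le(1-1/s_0)D_k$. For $a\le0$, (S7) gives $-D+2\nu\le-(2/s_0-1)D$. Using (S8) and substituting $z=\sqrt n\,h$,
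$$\mathrm E_\pi\big[n\|h\|^3e^{2\nu}\big]\le Cn^{-1/2}\int\|z\|^3e^{-c\min(\|z\|^2,\|z\|)}\,dz=O(n^{-1/2}).$$
Now $1/r-1=\mathrm E_\pi(e^{2\nu}-1)\le2\mathrm E_\pi[\nu e^{2\nu}]$, and $\nu\le Cn\|h\|^3$. This proves the first claim. The second follows from $r\le1$ and
$$\mathrm E_{\bar\pi}[M\mid\theta]=\mathrm E|\widehat d-a|\le|a|+Cn\|h\|^3.$$

*Part (ii).* Jensen's inequality gives $\nu\ge a-d$, so
$$-D+2\nu\ge2a+D-2H.$$
At $\theta=-\theta^\star$ we have $t_k=-2\eta_k$, and hence
$$D_k=\frac{\eta_k\sinh\eta_k}{1+\cosh\eta_k},\qquad2H_k=\frac{2\eta_k^2}{1+\cosh\eta_k}.$$
Thus $D-2H=\sum_k\phi(\eta_k)\ge n\phi_0$ at that point. The function $(D-2H)/n$ is Lipschitz on bounded sets, uniformly in $n$, so it is at least $\phi_0/2$ on a ball of fixed radius about $-\theta^\star$. The prior mass of this ball is bounded below. Therefore $\bar Z\ge c\exp(2a+n\phi_0/2)$.

Suppose first that $a\ge-n\phi_0/8$. Then Lemma 1(ii) gives
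$$r\le Ce^{-n\phi_0/4},\qquad\bar\pi(\nu\le n\phi_0/16)\le r\,e^{n\phi_0/8}\le Ce^{-n\phi_0/8}.\tag{S9}$$
Hence $\mathrm E_{\bar\pi}M\ge\mathrm E_{\bar\pi}\nu\ge n\phi_0/32$ for large $n$.

Suppose instead that $a<-n\phi_0/8$, and let $F=\{\theta:\mathrm E|\widehat d-a|\le n\phi_0/48\}$. On $F$ we have $\nu\le n\phi_0/48$ and $D\ge-d\ge5n\phi_0/48$. Thus $\bar\pi(\theta\in F)\le e^{-n\phi_0/16}/Z\to0$, and $\mathrm E_{\bar\pi}M\ge n\phi_0/96$ for large $n$. The two cases prove (a).

For (b), let $|a|\le n\phi_0/32$. By (S7) and (S8), $\nu\le n\phi_0/16$ on a ball $A$ of small fixed radius about $\theta^\star$. Then (S9) bounds both $r$ and $\bar\pi(\theta\in A)$, while (S8) gives $\pi(A)\to1$.

For (c), Lemma 1(i) and (S9) show that $M\ge K\ge n\phi_0/32$ with $\bar\pi$-probability tending to one. Every such state has a block with at least $j=\lceil n\phi_0/(32G)\rceil$ batches. During the first $N$ iterations, each block of the chain is one of $G+N$ initial or proposed blocks, whose sizes are $\mathrm{Pois}(\lambda/G)$. The probability that any of them has size at least $j$ is at most $(G+N)(\lambda/G)^j/j!$. By Stirling's formula, this tends to zero for $N\le\exp(c'n\log n)$ whenever $c'<\phi_0/(32G)$. ∎
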